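# A Randomized Strongly Polynomial Algorithm for Achievability in Single-Server Multiclass Queues with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean queue lengths achievable by a single server in a multiclass system with feedback form the base of an extended polymatroid whose coefficients are determined by an M-matrix. We give a Las Vegas algorithm for all extended polymatroids of this kind, with the right-hand side given by an oracle. It either finds an inequality violated by a target vector or meets the target with a mixture of at most $n$ priority rules, where $n$ is the number of classes. The expected number of arithmetic operations and oracle calls is polynomial in $n$ alone. The result covers Klimov's model and average-cost branching bandits, and the decision version of submodular function minimization is a special case. For the preemptive exponential Klimov model we also give a deterministic achievability test that takes $O(n^3)$ operations.

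## 1 Introduction

Let $V=\{1,\dots,n\}$, let $t\in\mathbb R^V$ be positive, and let $Q$ be a nonsingular M-matrix indexed by $V$. This means that the off-diagonal entries of $Q$ are nonpositive and every principal submatrix $Q_S$ has a nonnegative inverse. For $S\subseteq V$, let $a^S$ be the vector equal to $Q_S^{-1}t_S$ on $S$ and to zero elsewhere. Given a set function $b$ with $b(\emptyset)=0$, we consider the membership problem for

$$P:=\{x\in\mathbb R^V \mid a^S\cdot x\ge b(S),\ \forall S\subseteq V\}. \tag{1}$$

For an ordering $\pi$ of $V$, let $x^\pi$ be the unique vector for which every prefix of $\pi$ gives equality in (1). If all the $x^\pi$ belong to $P$, then $P$ is an *extended polymatroid* [3, 6, 20]. We call it *Markovian* to indicate the form of its coefficients. Its *base* is the face $a^V\cdot x=b(V)$, which is the convex hull of the $x^\pi$. In a queueing system, $x^\pi$ is the performance of a priority rule and $P$ is the set of targets that some policy meets (see Section 2).

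If $Q$ is diagonal, membership in $P$ is a submodular function minimization problem. Strongly polynomial algorithms for that problem are due to Grötschel, Lovász, and Schrijver [13], Schrijver [17], and Iwata, Fleischer, and Fujishige [15]; see [10, 11] for later ones. The diagonal case describes queues without feedback. For the multiclass M/M/1 queue, Itoko and Iwata [14] answered the achievability question of Federgruen and Groenevelt [12] with an $O(n^2)$ algorithm.

Feedback makes $Q$ nondiagonal, and the slack $a^S\cdot x-b(S)$ then need not be submodular. Membership can be decided in weakly polynomial time by the ellipsoid method or, for queues, by the compact linear programs of Bertsimas, Paschalidis, and Tsitsiklis [4, 5]. Tardos's theorem [18] does not make this strongly polynomial, because rates and routing probabilities occur in the constraint matrix. To our knowledge, no strongly polynomial algorithm was known even for Klimov's model.

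**Theorem 1.1** Let $P$ be a Markovian extended polymatroid, given by $Q$, $t$, and an oracle for $b$. There is a Las Vegas algorithm that, for any $x\in\mathbb R^V$, returns one of the following:

- a set $S$ with $a^S\cdot x<b(S)$;
- a convex combination $x'$ of at most $n$ vectors $x^\pi$ such that $x'\le x$, with $x'=x$ if $a^V\cdot x=b(V)$.

The expected number of arithmetic operations, comparisons, and oracle calls is polynomial in $n$. For rational data, all intermediate numbers have polynomial encoding length.

The degree of this polynomial is large. For the right-hand sides of Klimov's model there is a much faster test.

**Theorem 1.2** Let $c,p,q\in\mathbb R^V$ with $p,q\ge0$, and let $h$ be continuous, nondecreasing, and convex on $[0,p\cdot a^V]$. Then

$$F(S):=c\cdot a^S-(q\cdot a^S)\,h(p\cdot a^S)$$

can be minimized deterministically with $O(n^3)$ operations and $O(n)$ evaluations of $h$.

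To prove Theorem 1.1, we extend the slack to a convex function and follow its level sets as the level tends to zero. Halving the level repeatedly would be only weakly polynomial, so we need long jumps. We show that the levels split into $O(n^2)$ intervals, in each of which every coordinate of the level set either keeps its size or shrinks in proportion to the level. Within an interval, the chain of sets attached to a random point determines a safe jump. A monotonicity property of these chains bounds the number of jumps.

The division into steady and shrinking coordinates is inspired by the interior point methods of Vavasis and Ye [21], Allamigeon et al. [1], and Dadush et al. [9]. Those methods need an explicit linear program, whereas (1) has exponentially many inequalities.

Section 2 describes the queueing applications. Section 3 develops the geometry, and Section 4 presents and analyzes the algorithm. Section 5 proves Theorem 1.2. The Appendix contains two reductions and the bound on encoding lengths.

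## 2 Multiclass Queueing Systems

### 2.1 Klimov's Model

Jobs of class $i$ arrive in a Poisson stream of rate $\lambda_i\ge0$ and need exponential service of rate $\mu_i$. After service a job joins class $j$ with probability $R_{ij}$, or leaves the system [16]. There is one server, and preemption is allowed. Assume that every job eventually leaves. Put $Q=I-R$, $t_i=1/\mu_i$, $\nu=Q^{-\top}\lambda$, and $\rho_i=\nu_i/\mu_i$. Then $a_i^S$ is the expected service that a class $i$ job receives before it leaves $S$.

**Theorem 2.1 ([4]; see also [20])** If $\sum_i\rho_i<1$, the vectors of mean numbers in system achievable by nonidling policies form the base of the extended polymatroid (1) with

$$b(S)=\frac{\rho\cdot a^S}{1-\lambda\cdot a^S}.$$

The vector $x^\pi$ is achieved by the priority rule $\pi$.

To obtain this form of $b$, give priority to $S$ and let $W=a^S\cdot N$, where $N$ is the vector of queue lengths. While $W>0$, its drift is $\lambda\cdot a^S-1$. By flow balance, its squared jumps accumulate at mean rate $2\sum_i\nu_ia_i^S(Qa^S)_i=2\rho\cdot a^S$. Stationarity of $W^2$ gives $\mathbb E W=b(S)$.

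Thus Theorem 1.2 tests a target $x$ if we take $c=x$, $p=\lambda$, $q=\rho$, and $h(\tau)=1/(1-\tau)$. For $R=0$ this is the function minimized in [14]. Theorem 1.1 also supplies a policy: at the start of each busy period, draw a priority rule with the returned probabilities.

### 2.2 Bandit Problems

In a branching bandit, serving a job replaces it by a random collection of jobs. Consider a stable system with finite second moments. The achievable mean populations form the base of (1), where $I-Q$ is the mean offspring matrix and $t$ is the vector of mean service times [5]. The value $b(S)$ is an explicit quadratic expression in $a^S$, so Theorem 1.1 applies.

For a multi-armed bandit with transition matrix $R$ and discount factor $\gamma<1$, put $Q=I-\gamma R$ and $t=\mathbf 1$. The achievable occupation measures $x'$ form an extended polymatroid base with coefficient vectors $t-Qa^{V\setminus T}$ for $T\subseteq V$ [3]. The substitution $x=-Q^\top x'$ turns it into the base of (1). Hence Theorem 1.1 also realizes any achievable occupation measure.

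## 3 Geometric Approach

Call a subset of $V$ *proper* if it is neither $\emptyset$ nor $V$. Sections 3 and 4 prove the following statement, from which the Appendix deduces Theorem 1.1.

**Theorem 3.1** Suppose that $n\ge2$ and $a^V\cdot x=b(V)$. Within the bounds of Theorem 1.1, one can either find a proper set $S$ with $a^S\cdot x\le b(S)$ or write $x$ as a convex combination of the $x^\pi$.

### 3.1 Chains and Indices

We pass to complements and define

$$r^T:=t-Qa^{V\setminus T},\qquad f(T):=a^{V\setminus T}\cdot x-b(V\setminus T).$$

Then $r^\emptyset=0$, $r^V=t$, and $f(\emptyset)=f(V)=0$. The M-matrix property shows that $a^S$ is positive on $S$ and nondecreasing in $S$. Consequently $r^T$ has support $T$, and

$$r_j^T\ge r_j^{T'}\ge t_j\qquad(j\in T\subseteq T'). \tag{2}$$

Every $z\ge0$ has a unique expression $z=\sum_{T\ne\emptyset}w_T(z)\,r^T$ with nonnegative *weights* $w_T(z)$ such that the sets of positive weight form a chain. To find it, subtract the largest possible multiple of $r^{\operatorname{supp}z}$ and repeat. This is the adaptive greedy algorithm [3, 16]. We call these sets the *chain of $z$* and put

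$$\hat f(z):=\sum_Tw_T(z)f(T),\qquad \|z\|:=\sum_Tw_T(z),\qquad v_j(z):=\sum_{T\ni j}w_T(z).$$

All three functions are positively homogeneous. We call $v_j(z)$ the *index* of $j$. We have $\|z\|=\max_jv_j(z)$ and, for proper $T$,

$$w_T(z)=\max\Bigl\{0,\ \min_{j\in T}v_j(z)-\max_{j\notin T}v_j(z)\Bigr\}. \tag{3}$$

**Lemma 3.2** Put $y^\pi:=Q^{-\top}(x^\pi-x)$ and $\ell_j(z):=(Q^{-1}z)_j/a_j^V$. Then

$$\hat f(z)=\max_\pi y^\pi\cdot z,\qquad \|z\|=\max_j\ell_j(z).$$

The first maximum is attained by every $\pi$ whose suffixes include the chain of $z$. For $z\neq0$, the second is attained exactly by the elements of the smallest set in that chain.

*Proof.* Let $S=V\setminus T$, so that $Q^{-1}r^T=a^V-a^S$. Then $y^\pi\cdot r^T=(x-x^\pi)\cdot a^S\le f(T)$, with equality if $T$ is a suffix of $\pi$. Also $\ell_j(r^T)=1-a^S_j/a^V_j\le1$, with equality exactly when $j\in T$. Sum these relations over the chain of $z$. □

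**Lemma 3.3** If $0\le z'\le z$, then $v(z')\le v(z)$.

*Proof.* The support of $v(z')$ lies in that of $v(z)$. If the claim fails, there are $\kappa>1$ and $j$ such that $v(z')\le v(\kappa z)$ and $v_j(z')=v_j(\kappa z)>0$. The chain decomposition and (2) give

$$z'_j=\int_0^{v_j(z')}r_j^{\{i\,:\,v_i(z')>\theta\}}\,d\theta\ \ge\int_0^{v_j(\kappa z)}r_j^{\{i\,:\,v_i(\kappa z)>\theta\}}\,d\theta=\kappa z_j>z_j,$$

a contradiction. □

By homogeneity and (3), it follows for proper $T$ and $0\le\kappa\le1$ that

$$|z'-z|\le\kappa z,\ \ \|z\|\le3\quad\Longrightarrow\quad|w_T(z')-w_T(z)|\le6\kappa. \tag{4}$$

The constant here does not depend on $Q$ or $t$.

### 3.2 Level Sets

For a *scale* $g>0$, consider the polytope

$$C(g):=\{z\ge0\mid \|z\|\le1,\ \hat f(z)\le g\}.$$

It contains $0$ and $t$. For $0<\theta\le1$ it satisfies $\theta C(g)\subseteq C(\theta g)\subseteq C(g)$. Put $g_*:=-\min_Tf(T)\ge0$ and $M_j(g):=\max\{z_j\mid z\in C(g)\}$.

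**Lemma 3.4** The positive scales $g\ge g_*$ can be partitioned into at most $2n^2$ intervals, called *regimes*, with the following property. On each regime and for each $j$, there is a function $\omega_j$, either constant or proportional to $g$, such that $\omega_j\le M_j\le3\omega_j$.

*Proof.* Fix $j$. For $\kappa>0$, let $T(\kappa)$ be an inclusionwise minimal minimizer of $f_\kappa(T):=f(T)-\kappa r_j^T$ among the sets containing $j$. We first show that these sets are nested, as they are for submodular functions [19].

Let $\kappa<\kappa'$, $T=T(\kappa)$, $T'=T(\kappa')$, and $z=r^T+r^{T'}-r^{T\cup T'}$. By (2), $z\ge0$. Its support lies in $T\cup T'$, so Lemma 3.2 gives

$$\hat f(z)+f(T\cup T')=\hat f(r^T+r^{T'})\le f(T)+f(T').$$

Again by (2), $f_{\kappa'}(T)-f_{\kappa'}(T\cup T')\le f_\kappa(T)-f_\kappa(T\cup T')\le0$. Hence

$$\hat f(z)-\kappa'z_j\le f_{\kappa'}(T'). \tag{5}$$

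If $S,S'$ are the complements of $T,T'$, then $\ell_i(z)=1-(a^S+a^{S'}-a^{S\cap S'})_i/a_i^V$. This is at most $1$, with equality exactly for $i\in T\cap T'$. Thus $\|z\|=1$, and the smallest set in the chain of $z$ is $T\cap T'$.

The left side of (5) is therefore a convex combination of values of $f_{\kappa'}$ on sets containing $j$, in which $T\cap T'$ has positive weight. It follows that $T\cap T'$ is a minimizer, and so $T'\subseteq T$. In particular there are at most $n$ distinct sets $T(\kappa)$.

Let $\omega_j(g)$ be the maximum of $g\,r_j^T/\max\{g,f(T)\}$ over these sets. Clearly $\omega_j\le M_j$. For $g\ge g_*$, every $T$ satisfies $f(T)+2g\ge\max\{g,f(T)\}$. Put $\kappa=\min_{T\ni j}(f(T)+2g)/r_j^T$. This minimum is attained by $T(\kappa)$. Every $z\in C(g)$ satisfies $\kappa z_j\le\hat f(z)+2g\|z\|\le3g$, whence $M_j\le3\omega_j$.

Finally, $\omega_j$ is nondecreasing and $\omega_j(g)/g$ is nonincreasing. Each of its at most $n$ constant values and $n$ slopes therefore occurs on a single interval. Take the common refinement over all $j$. □

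### 3.3 Frames

A *frame* of $C(g)$ is a basis $p_1,\dots,p_n\in C(g)$ such that

$$C(g)\subseteq Z:=\Bigl\{\sum_i\alpha_ip_i\ \Bigm|\ |\alpha_i|\le3\Bigr\}.$$

This is an approximate barycentric spanner, and we compute it by the exchange method of Awerbuch and Kleinberg [2]. From now on, $m:=100n$.

**Lemma 3.5** There is a deterministic procedure, using polynomially many operations in $n$, that takes at most $m^2$ points of $C(g)$ spanning $\mathbb R^V$ and either returns a frame or gives up. It does not give up if every point of $C(g)$ is a linear combination of the given points with coefficients of absolute value at most $m^{75}$. With a frame, it returns a set $\Pi$ of orderings such that

$$O:=\{z\ge0\mid\|z\|\le1,\ y^\pi\cdot z\le g\ (\pi\in\Pi)\}\subseteq Z.$$

*Proof.* Select a basis greedily, each time taking the point farthest from the span of those already chosen. Its determinant is within a factor $n!$ of the largest among the given points.

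Use coordinates $\alpha$ in the current basis. For each $i$ and each sign, apply the central-cut ellipsoid method [13, Section 3.2] to

$$C(g)\cap\{|\alpha|_\infty\le4,\ \pm\alpha_i\ge2\}.$$

Lemma 3.2 provides exact membership and separation. After normalization, the cuts need only polynomially many bits in $n$. The method finds a point or encloses the set in an ellipsoid of volume less than $4^{-n}/n!$.

If it finds a point, exchange that point for $p_i$. This at least doubles the absolute determinant. Under the coefficient hypothesis there are at most $n\log_2m^{78}$ exchanges, and we give up if this number is exceeded.

If all $2n$ runs find no point, let $\Pi$ consist of the orderings used in them. Their volume bounds hold with $O$ in place of $C(g)$. Suppose $O\not\subseteq Z$. By scaling, $O$ has a point $z$ with $|\alpha|_\infty=3$. Then $\frac34z+\frac14\operatorname{conv}\{0,p_1,\dots,p_n\}$ has volume $4^{-n}/n!$ and contradicts one of these bounds. □

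In particular, a frame of $C(g)$ yields one of $C(\theta g)$ whenever $m^{-72}\le\theta\le1$. We apply two tests to every frame.

*Negativity test.* Search $C(g)$ by the same ellipsoid method for a point with $\hat f<0$. The chain of such a point contains a set with $f(T)<0$. If $g<g_*$, the search succeeds: for a minimizer $T$ of $f$, the function $\hat f$ is negative on $\frac12r^T+\frac12\operatorname{conv}\{0,p_1,\dots,p_n\}$.

*Flatness test.* Put $\operatorname{osc}(z):=\max_jz_j/t_j-\min_jz_j/t_j$, and check whether $\operatorname{osc}(p_i)\le1/m$ for all $i$.

**Lemma 3.6** If a frame returned by Lemma 3.5 passes the flatness test, then $x$ can be written as a convex combination of the $x^\pi$, $\pi\in\Pi$, with polynomially many operations in $n$.

*Proof.* We have $\operatorname{osc}<1$ on $Z$, and $y^\pi\cdot t=0$ for every $\pi$. Suppose $y^\pi\cdot z\le g$ for all $\pi\in\Pi$. Shift $z$ along $t$ until $\min_jz_j/t_j=0$. If $\operatorname{osc}(z)\le1$, then $0\le z\le t$, and so $z\in O$ by Lemma 3.3. Otherwise $z/\operatorname{osc}(z)$ lies in $O$, which is impossible. Hence the original $z$ belongs to $Z+\mathbb Rt$.

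Put $u^\pi:=(y^\pi\cdot p_i/g)_i$. These vectors lie in the hyperplane $H$ corresponding to $t^\perp$. By Farkas' lemma, every $u\in H$ with $|u|_1\le1/3$ equals $\sum_{\pi\in\Pi}\theta_\pi u^\pi$ for some $\theta\ge0$ with $\sum\theta_\pi\le1$. Since $u^\pi\le\mathbf 1$, we have $|u^\pi|_1\le2n-\mathbf 1\cdot u^\pi$. Therefore $\sum\theta_\pi\max\{1,|u^\pi|_1\}\le2n+2$.

Divide each $u^\pi$ by $\max\{1,|u^\pi|_1\}$, and delete the coordinate with the largest absolute coefficient in the equation of $H$. The resulting vectors lie in the unit $\ell_1$-ball of $\mathbb R^{n-1}$. Their convex hull with $0$ contains the $\ell_1$-ball of radius $1/m$.

Round these vectors to precision $m^{-6}$. By linear programs with $O(\log n)$-bit data, express $m^{-2}e_1,\dots,m^{-2}e_{n-1}$ and $-m^{-2}\mathbf 1$ as convex combinations of $0$ and the rounded vectors. The same combinations of the unrounded vectors still form a simplex with $0$ in its interior. One linear system now gives a nontrivial nonnegative combination of the $y^\pi$ that vanishes. Normalize it and multiply by $Q^\top$. □

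## 4 The Algorithm

### 4.1 Description

Put

$$\beta:=m^{-5},\qquad\varepsilon:=m^{-30},\qquad\delta:=m^{-36}.$$

The algorithm maintains a scale and a frame. It stops when it meets a proper set with $f(T)\le0$ or when a flatness test succeeds. Either event gives a correct output for Theorem 3.1, so only the running time is random.

The initial scale is $\max_jf(\{j\})$. By (2), the points $r^{\{j\}}$ are a valid input to Lemma 3.5 at this scale.

The computation is divided into *epochs*. At the start of an epoch, divide $f$ by the current scale. Also divide each coordinate by the corresponding coordinate of the mean of the frame. In these units,

$$\mathbf 1\in C(1)\subseteq[0,3n]^V. \tag{6}$$

Set $g:=\delta^2$ and compute a frame of $C(g)$. Let $J$ be the set of coordinates in which its mean is at least $1/m$, and let $K:=V\setminus J$. Define

$$d(T):=\max\bigl\{f(T),\ \max_{j\in K}r_j^T\bigr\},$$

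where an empty maximum is zero. A subscript $J$ or $K$ denotes projection. For $s\in\mathbb R^J$, write $\bar s:=(s,0_K)+g\mathbf 1$.

Let $E\subseteq\mathbb R^J$ be the ball of radius $m^2$ about the origin. Throughout the epoch, $E'$ denotes the current ellipsoid $E$ shrunk by a factor $m$ about its center. The epoch consists of $m^{40}$ repetitions of the following *step*.

1. Compute a frame $p_1,\dots,p_n$ of $C(\delta g)$.
2. Draw $s$ uniformly from $E'$. Either verify that $s$ is within $\ell_\infty$-distance $\delta/2$ of $C(\delta g)_J$, or find a halfspace with $s$ on its boundary that contains $C(\delta g)_J+[-\delta/4,\delta/4]^J$. In the latter case, *cut* $E$: replace it by an ellipsoid that contains its intersection with the halfspace and has volume at most $e^{-1/m}\operatorname{vol}E$.
3. If $\bar s\ge0$, let $\mathcal C$ be its chain together with $V$. For each value $d=d(T)$ with $T\in\mathcal C$ and $0<d<\delta g$, apply Lemma 3.5 at scale $d$ to the points
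$$r^{T'}\ \ (T'\in\mathcal C,\ f(T')\le d),\qquad \frac d{\delta g}\,p_i\ \ (1\le i\le n).$$
4. Let $g'$ be the smallest scale at which a frame was returned in item 3, or $g$ if there is none. Set $g:=\delta^2g'$ and compute a frame of $C(g)$.

Item 2 uses two standard results of [13]. By (6), the frame allows weak optimization over $C(\delta g)_J+[-\delta/3,\delta/3]^J$, and hence weak separation [13, Chapter 4]. Since $s\in E'$, the shallow-cut update gives the stated decrease in volume [13, Section 3.3]. If $J=\emptyset$, then $s$ is the empty vector, volumes equal $1$, and no cut occurs.

At the start of every step,

$$E\supseteq C(g)_J+[-\delta/4,\delta/4]^J. \tag{7}$$

Call a step *calm* if $[\delta g,1]$ lies in one regime. By Lemma 3.4 and (6), at scales $\theta\in[\delta g,1]$ each coordinate then satisfies one of

$$M_j(\theta)\ge1/3\quad(j\in J),\qquad M_j(\theta)\le9n\theta\quad(j\in K). \tag{8}$$

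The two cases agree with $J$ and $K$ because the mean of a frame lies between $M_j/(3n)$ and $M_j$ in coordinate $j$. In a calm step we also have $g_*\le g$. Sections 4.2 and 4.3 concern one calm step.

### 4.2 Generic Samples

Call $s$ *close* if some $z^0\in C(\delta g)$ satisfies $|z^0_J-s|_\infty\le\delta$. Call it *supported* if in addition $s\ge\beta\mathbf 1$.

For supported $s$, we call $z:=z^0+g\mathbf 1$ a *witness*. By (6) and (8),

$$|z-\bar s|\le(\delta/\beta)\,\bar s,\qquad\|z\|\le2,\qquad\sum_Tw_T(z)\max\{f(T),0\}\le4g. \tag{9}$$

The last inequality uses $\hat f(z)\le2g$ and $g_*\le g$. By Lemma 3.3, $\|\bar s\|\le5/2$. By (4), the weights of a proper set at $z$ and at $\bar s$ differ by at most $\varepsilon/4$. Since $\bar s_K=g\mathbf 1$, we obtain for proper $T$

$$w_T(\bar s)\ge\varepsilon/2\quad\Longrightarrow\quad d(T)\le16g/\varepsilon. \tag{10}$$

For $s\ge0$, define

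$$N(s):=\{V\}\cup\{T\mid w_T(\bar s)\ge\varepsilon\},\qquad d(s):=\max_{T\in N(s)}d(T).$$

We distinguish three kinds of supported points:

- $s$ is *short* if $d(s)\ge\delta g$.
- $s$ is *regular* if it is not short and every proper set in $N(s)$ has weight at least $m^{-6}$ at $\bar s$.
- $s$ is *generic* if it is regular and $N(s+\eta(p_i)_J)=N(s)$ for all $i$, where $\eta:=m^{-12}$.

**Lemma 4.1** Suppose that the events "$s$ is not close" and "$s$ is short" each have probability at most $m^{-2}$. Then $s$ is generic with probability at least $1/2$.

*Proof.* By (7) and (8), $E'$ has width at least $1/(3m)$ in each coordinate. Each coordinate of $s$ therefore has density at most $3nm$. A close but unsupported point has some $|s_j|\le\beta$. This has probability at most $6n^2m\beta\le m^{-2}$.

Next consider small weights. For proper $T$ with $d(T)<\delta g$, let $A_T$ be the set of supported $s\in E'$ with $\varepsilon\le w_T(\bar s)<m^{-6}$. Form the translates

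$$A_T+\sigma r_J^T,\qquad \sigma=3km^{-6},\quad k=1,\dots,\lfloor m^4/3\rfloor.$$

Adding $\sigma r^T$ to $\bar s$ raises the weight of $T$ by exactly $\sigma$. Omitting the $K$-part of this vector changes each coordinate by a relative amount at most $\delta$. By (4), every $s'$ in the translate satisfies $\sigma<w_T(\bar s')<\sigma+2m^{-6}$.

Two different sets of equal size cannot both have positive weight. Thus, for fixed $|T|$, all these translates are disjoint. Since $0,r_J^T\in E$, they lie in $E'$ dilated by $1+2/m$, whose volume is at most $2\operatorname{vol}E'$. Hence $\bigcup_TA_T$ has probability at most $2n/\lfloor m^4/3\rfloor\le m^{-2}$. Altogether, $s$ fails to be regular with probability at most $4m^{-2}$.

Fix $i$ and put $s'=s+\eta(p_i)_J$. If $s$ is regular, (4) shows that the weights change by at most $18n\eta/\beta<m^{-6}/2$, so $N(s')\supseteq N(s)$. The distributions of $s$ and $s'$ differ in total variation by at most $(1+2m\eta)^n-1\le m^{-10}$.

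Set $|N(s)|=0$ when $s\not\ge0$. Then $0\le|N|\le n$, and $\mathbb E|N(s')|-\mathbb E|N(s)|\le nm^{-10}$. It follows that

$$\Pr[s\text{ is regular and }N(s')\ne N(s)]\le nm^{-10}+4nm^{-2}.$$

A union bound over $i$ completes the proof. □

### 4.3 Long Jumps

The next lemma permits an arbitrarily large reduction of the scale in one step.

**Lemma 4.2** Let $s$ be generic, put $N=N(s)$ and $d=d(s)$, and suppose $f(T)>0$ for every proper $T\in N$. If $d=0$, the frame $p_1,\dots,p_n$ passes the flatness test. If $d>0$, item 3 returns a frame at scale $d$.

*Proof.* We use the notation

$$|e|_g:=\max\{|e_J|_\infty,\ |e_K|_\infty/g\},\qquad r(\alpha):=\sum_{T\in N}\alpha_Tr^T.$$

*(a) The level set is close to the span of the chain.* Let $z$ be a witness for $s$, and put $z^N:=\sum_{T\in N}w_T(z)r^T$. Each set outside $N$ has weight at most $2\varepsilon$ at $z$. By (9) and $g\le\delta^2$, we get $z-z^N\in2n\varepsilon\,C(1)$. Consequently

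$$0\le z-z^N\le6n^2\varepsilon\mathbf 1,\qquad z^N_J\ge\tfrac\beta2\mathbf 1,\qquad z_K^N\le2\delta g\mathbf 1. \tag{11}$$

The point $z+\eta p_i$ satisfies (9) for $s+\eta(p_i)_J$. By genericity, it also satisfies (11) with the same $N$. Subtracting the two decompositions gives $\eta p_i=r(\alpha)+e$ with $|\alpha|_1\le4$ and $|e_J|_\infty\le6n^2\varepsilon$. By (8) and (11), $|e_K|_\infty\le3\delta g$.

Since the $p_i$ form a frame, every point of $C(\delta g)$ has the form

$$r(\alpha)+e,\qquad|\alpha|_1\le m^{13},\quad|e|_g\le m^{-15}. \tag{12}$$

If $d=0$, then $N=\{V\}$ and $K=\emptyset$. In this case (11) gives $t\ge(\beta/4)\mathbf 1$, and (12) gives $\operatorname{osc}(p_i)\le8m^{-10}$. This proves the first assertion. Assume from now on that $d>0$.

*(b) A local formula for $\hat f$.* For $e\in\mathbb R^V$, let $L(e)$ be the maximum of $y^\pi\cdot e$ over the orderings whose suffixes include $N$. This function is sublinear and is at most $\hat f$ on the orthant. It satisfies

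$$L(e+r(\alpha))=L(e)+\sum_{T\in N}\alpha_Tf(T).$$

Put $\kappa=m^{-7}$. We claim that

$$(1-\kappa)z^N\le z'\le(1+\kappa)z\quad\Longrightarrow\quad\hat f(z')=L(z'),\quad\|z'\|\le3. \tag{13}$$

Indeed, the indices of $z^N$ and $z$ differ by at most $2n\varepsilon$. By Lemma 3.3, those of $z'$ and $z$ differ by at most $2\kappa+2n\varepsilon$. As $s$ is regular, (3) shows that every proper set in $N$ has positive weight at $z'$. Now apply Lemma 3.2.

*(c) Halving a remainder.* Suppose that

$$|e|_g\le1,\qquad e_K\ge-\delta g\mathbf 1,\qquad L(e)\le\delta g. \tag{14}$$

The point $z':=z^N+m^{-13}(e+\delta g\mathbf 1)$ satisfies the hypothesis of (13). On $J$ this follows from $z_J^N\ge(\beta/2)\mathbf 1$. On $K$ it follows from $z'_K\ge z^N_K$ and $z_K\ge g\mathbf 1$. Therefore

$$\hat f(z')=L(z')\le2d+2m^{-13}\delta g\le3\delta g.$$

We have shown that

$$e=m^{13}(z'-z^N)-\delta g\mathbf 1,\qquad z'\in3C(\delta g). \tag{15}$$

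Applying (12) to $z'/3$ yields

$$e=r(\alpha')+e',\qquad|\alpha'|_1\le m^{27},\quad|e'|_g\le1/2. \tag{16}$$

*(d) The level set at scale $d$.* Take $\zeta\in C(d)$ and put $\rho_0:=m^{15}d/(\delta g)$. Suppose $\zeta=r(\alpha)+e$ with $|\alpha|_1\le m^{14}$ and $|e|_g\le\rho$. We have $\zeta\ge0$ and $L(\zeta)\le d$. For $T\in N$ we have $0\le f(T)\le d$ and $r_K^T\le d\mathbf 1$. Hence

$$e_K\ge-m^{14}d\,\mathbf 1,\qquad L(e)\le m^{15}d.$$

Thus $e/\rho$ satisfies (14) whenever $\rho\ge\rho_0$.

Start from (12), with $\rho=m^{-15}$. While $\rho>\rho_0$, use (16) to halve $\rho$. The total increase of $|\alpha|_1$ is at most $2m^{12}$, so $|\alpha|_1\le m^{14}$ throughout. We arrive at a representation with $|e|_g\le\rho_0$. Applying (15) to $e/\rho_0$ gives

$$\zeta=r(\alpha)-\rho_0m^{13}z^N+\rho_0\bigl(m^{13}z'-\delta g\mathbf 1\bigr).$$

Both $z'/3$ and $\delta g\mathbf 1$ lie in $C(\delta g)$, and $\rho_0\le m^{15}$. Therefore $\zeta$ is a combination of the $r^T$, $T\in N$, and the $(d/\delta g)p_i$, with coefficients of absolute value at most $m^{29}$. The procedure of Lemma 3.5 does not give up. □

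### 4.4 The Number of Steps

Let $\psi_g(s):=1+\sum_jv_j(\bar s)$ if $s$ is supported at scale $g$, and $\psi_g(s):=0$ otherwise. In calm steps, $0\le\psi_g\le3n+1$. By Lemma 3.3, $\psi_g(s)$ cannot increase when $g$ decreases. Consider the potential

$$\Phi:=\mathbb E_{s\in E'}\,\psi_g(s)+m^2\ln\frac{\operatorname{vol}E}{(\delta/2)^{|J|}}.$$

It is nonnegative by (7), and it is less than $m^4-1$ at a calm first step. A cut lowers the second term by at least $m$, and hence lowers $\Phi$ by at least $1$.

Define the *gain* of a calm step to be $1$ if the algorithm stops or a step at the new scale would not be calm. Otherwise the gain is the decrease of $\Phi$. Gains are nonnegative.

**Lemma 4.3** The expected gain of a calm step is at least $m^{-35}$.

*Proof.* A point that is not close causes a cut. We may therefore assume that such points have probability at most $m^{-2}$. By Lemma 4.1, either the short points or the generic points form a set $Y$ of probability at least $m^{-2}$.

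Let $s\in Y$. Suppose the step neither stops nor cuts, and that a step at the new scale $g^+$ is calm. Then $g^+\le\delta\,d(s)$. For a short point this follows from $g^+\le\delta^2g$. For a generic point it follows from Lemma 4.2.

Consider any $s'\in Y$ with $d(s')\ge d(s)$. Some $T\in N(s')$ satisfies $d(T)\ge g^+/\delta>16g^+/\varepsilon$. This set is proper, because $t\in C(g^+)$ and (8) give $d(V)\le9ng^+$.

By (10) at scale $g^+$, either $s'$ is no longer supported, or the weight of $T$ has fallen from at least $\varepsilon$ to less than $\varepsilon/2$. No index has increased, so in the second case (3) shows that some index has fallen by at least $\varepsilon/2$. In both cases $\psi(s')$ falls by at least $\varepsilon/2$.

The gain for $s\in Y$ is therefore at least

$$\frac\varepsilon2\,\Pr_{s'}[s'\in Y,\ d(s')\ge d(s)].$$

This bound also holds in the excluded cases, where the gain is at least $1$. By symmetry between independent samples $s$ and $s'$, the expected gain is at least $(\varepsilon/4)\Pr[Y]^2\ge m^{-35}$. □

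*Proof of Theorem 3.1.* The calm steps form an initial segment of the epoch, and their gains sum to at most $m^4$. Their expected number is thus at most $m^{39}$. With probability at least $1/2$, whatever the earlier history, an epoch stops the algorithm or contains a step that is not calm. In the latter case the scale leaves the regime in which the epoch began.

There are at most $2n^2$ regimes, and the negativity test stops the algorithm below $g_*$. Hence the expected number of epochs is $O(n^2)$, and each takes polynomially many operations. Encoding lengths are treated in the Appendix. □

## 5 A Cubic Algorithm for Klimov's Model

For $L\subseteq V$ and $w\in\mathbb R^V$, let $u$ equal $Q_L^{-\top}w_L$ on $L$ and zero elsewhere. Put $\tilde w:=w-Q^\top u$, which vanishes on $L$. Since $u\cdot t=w\cdot a^L$, we have

$$w\cdot a^S=w\cdot a^L+\tilde w\cdot a^S-u\cdot r^{V\setminus S}\qquad(S\subseteq V). \tag{17}$$

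If $w\ge0$, then $u\ge0$ and $\tilde w\ge0$. For arbitrary $w$, the conditions $u\le0$ and $\tilde w\ge0$ imply that $L$ minimizes $w\cdot a^S$. Adding $j$ to $L$ changes $u$ by $\tilde w_jQ_{L\cup\{j\}}^{-\top}e_j$.

We use these facts with $w=c-\alpha p-\gamma q$. For diagonal $Q$, the $(\alpha,\gamma)$-plane carries the line arrangement whose cells are enumerated in [14]. It suffices to follow one monotone path in this plane.

1. Set $\alpha=0$, $\gamma=h(0)$, and $L=\emptyset$. While some $\tilde w_j<0$, add $j$ to $L$. This is Chandrasekaran's method [7].
2. Raise $\gamma$ to $h(p\cdot a^L)$, and then raise $\alpha$. Whenever some $\tilde w_j$ with $j\notin L$ is zero, add $j$ to $L$ and restart this item.
3. Stop when $\alpha$ can grow indefinitely. Return the best set $L$ encountered.

*Proof of Theorem 1.2.* After item 1 we have $u\le0$ and $\tilde w\ge0$. Item 2 preserves both conditions, so $L$ always minimizes $w\cdot a^S$.

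Follow the motion by a continuous nondecreasing parameter $\tau$ with $\gamma=h(\tau)$. It starts at $0$, never exceeds $p\cdot a^L$, and equals $p\cdot a^L$ while $\alpha$ moves. Let $F_0$ be the returned value, and put

$$\Psi:=w\cdot a^L+\alpha\tau=c\cdot a^L-h(\tau)\,q\cdot a^L+\alpha(\tau-p\cdot a^L).$$

We claim that $\Psi\ge F_0$ throughout item 2. Initially $\Psi\ge F(L)$, since $h$ is nondecreasing. For fixed $L$ and $\alpha$, the function $\Psi$ is concave in $\tau$ and equals $F(L)$ at $\tau=p\cdot a^L$. Raising $\tau$ therefore preserves the claim. Raising $\alpha$ or adding an element does not change $\Psi$.

At termination $\tilde p=0$, so (17) gives $p\cdot a^L=p\cdot a^V$. Thus, for any $S$, there is a moment with $\tau=p\cdot a^S$. At that moment,

$$F(S)=w\cdot a^S+\alpha\tau\ge\Psi\ge F_0.$$

There are at most $n$ additions. Each takes $O(n^2)$ operations to update $Q_L^{-1}$ and find the next event. □

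## 6 Conclusion

Membership in a Markovian extended polymatroid can be decided in randomized strongly polynomial time, together with a decomposition into priority rules. For the queues of Section 2, the number of operations needed to find a policy is therefore bounded independently of the rates, the routing probabilities, and the load.

The algorithm of Section 4 is not practical, and a deterministic combinatorial replacement would be valuable. The proof uses the M-matrix structure in Lemmas 3.2–3.4. It does not cover arbitrary extended polymatroids or discounted branching bandits.

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. *Proceedings of FOCS*, 2022.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74:97–114, 2008.

[3] D. Bertsimas and J. Niño-Mora. Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Mathematics of Operations Research*, 21:257–306, 1996.

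[4] D. Bertsimas, I. Ch. Paschalidis, and J. N. Tsitsiklis. Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance. *The Annals of Applied Probability*, 4:43–75, 1994.

[5] D. Bertsimas, I. Ch. Paschalidis, and J. N. Tsitsiklis. Branching bandits and Klimov's problem: Achievable region and side constraints. *IEEE Transactions on Automatic Control*, 40:2063–2075, 1995.

[6] P. P. Bhattacharya, L. Georgiadis, and P. Tsoucas. Extended polymatroids: Properties and optimization. *Proceedings of IPCO*, 1992.

[7] R. Chandrasekaran. A special case of the complementary pivot problem. *Opsearch*, 7:263–268, 1970.

[8] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem.* Academic Press, 1992.

[9] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh. A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. *Proceedings of STOC*, 2024.

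[10] D. Dadush, L. A. Végh, and G. Zambelli. Geometric rescaling algorithms for submodular function minimization. arXiv:1707.05065.

[11] A. Ene and H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.

[12] A. Federgruen and H. Groenevelt. Characterization and optimization of achievable performance in general queueing systems. *Operations Research*, 36:733–741, 1988.

[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer-Verlag, 1988.

[14] T. Itoko and S. Iwata. Computational geometric approach to submodular function minimization for multiclass queueing systems. METR 2005–29, University of Tokyo, 2005.

[15] S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *Journal of the ACM*, 48:761–777, 2001.

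[16] G. P. Klimov. Time-sharing service systems I. *Theory of Probability and Its Applications*, 19:532–551, 1974.

[17] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, B*, 80:346–355, 2000.

[18] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34:250–256, 1986.

[19] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.

[20] P. Tsoucas. The region of achievable performance in a model of Klimov. IBM Research Report RC16543, 1991.

[21] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74:79–120, 1996.

## Appendix

We deduce Theorem 1.1 from Theorem 3.1 and bound the encoding lengths.

**Tight sets.** Suppose $a^V\cdot x=b(V)$. The case $n=1$ is trivial. For $n\ge2$, Theorem 3.1 finishes the task unless it returns a proper set $L$ with $a^L\cdot x=b(L)$. In that case, form two smaller instances.

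- On $L$, use $Q_L$, $t_L$, the restriction of $b$, and the target $x_L$.
- On $V\setminus L$, use the Schur complement of $Q_L$, the restriction of $r^{V\setminus L}$, the function $X\mapsto b(L\cup X)-b(L)$, and the target $\tilde x$ defined in Section 5.

The Schur complement is a nonsingular M-matrix [8]. By elimination, the coefficient vector of $X$ in the second instance is the restriction of $a^{L\cup X}$. For $S\supseteq L$, the last term of (17) vanishes. Hence the linear bijection $x\mapsto(x_L,\tilde x_{V\setminus L})$ maps each $x^\pi$ with prefix $L$ to the corresponding pair of vectors for the two instances. Both instances are therefore Markovian extended polymatroids.

Solve them recursively. A violated inequality in either gives one for $x$. Otherwise, the product of the two convex combinations represents $x$, and Gaussian elimination reduces it to at most $n$ terms. Theorem 3.1 is called fewer than $n$ times.

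**Upper bounds.** If $a^V\cdot x<b(V)$, return $V$. Suppose instead that $a^V\cdot x>b(V)$. Fix an ordering $\pi_0$ and put $\Lambda=|x-x^{\pi_0}|_\infty$. Add an element $0$, replace $Q$ and $t$ by $Q\oplus(1)$ and $(t,1)$, and extend $b$ by

$$b(S\cup\{0\}):=b(S)+\Lambda\,\mathbf 1\cdot a^S.$$

Consider the ordering that inserts $0$ into $\pi$ after the prefix $L$. Let $\tilde{\mathbf 1}\ge0$ be the vector $\tilde w$ for this $L$ and $w=\mathbf 1$. By (17), the vector

$$(x^\pi+\Lambda\tilde{\mathbf 1},\ \Lambda\,\mathbf 1\cdot a^L)$$

satisfies all the inequalities, with equality on every prefix. Thus the enlarged system is a Markovian extended polymatroid.

Choose $x_0$ so that the inequality for $V\cup\{0\}$ is tight. The slack of $S\cup\{0\}$ is then at least

$$(\Lambda\mathbf 1-x+x^{\pi_0})\cdot(a^V-a^S)\ge0.$$

Any violated inequality therefore belongs to the original system. A convex combination representing $(x,x_0)$ gives a convex combination of the $x^\pi$ that is at most $x$. Again it can be reduced to $n$ terms.

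**Encoding lengths.** The sample $s$ may be rounded to accuracy $\delta^2$. The cut remains shallow, a point that is not close still causes a cut, and for supported $s$ the sets of $N(s)$ remain in $\mathcal C$ by (4). A sampling error of $m^{-100}$ in total variation is absorbed by the slack in Lemma 4.3. Hence polynomially many random bits suffice. All ellipsoid computations use polynomially many bits in $n$.

It remains to control frames and scales, which we now express in the original units. Unless the algorithm stops, $f$ is nonnegative on the chain of a frame point. Such a point is then a nonnegative combination, of total weight at most $2$, of the points

$$\frac{g}{\max\{g,f(T)\}}\,r^T\in C(g)$$

for the sets $T$ in its chain. We may therefore start each call of Lemma 3.5 from points of this form at the new scale. This multiplies the coefficient bounds by at most $3n$, which the bound $m^{75}$ allows.

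Each frame point now has the form $z_1+gz_2$, where $z_1$ and $z_2$ have length polynomial in that of the input. Up to powers of $\delta$, a new scale is the old scale, a value of $f$, or a number $g_0r_j^T/(c_1+c_2g_0)$. Here $g_0$ is the scale at the start of the epoch, and $c_1,c_2$ have polynomial length. The length of the scale thus grows by an additive polynomial amount per step.

Finally, restarting after $10n^2$ epochs makes this a worst-case bound and changes the expected running time by only a constant factor. This completes the proof of Theorem 1.1. □
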